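\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\LP}[1]{\mathrm{LP}_{(#1)}}
\newcommand{\one}{\mathbf{1}}

\title{Computing Thiele Rules on Splittable Elections:\\ When the Standard Linear Program Is Hereditarily Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thiele rules such as \emph{Proportional Approval Voting} (PAV) are NP-hard to compute. Avramidis, Lassota, Schmidt-Kraepelin and Vetta recently proved that on voter-candidate interval elections, and more generally on linearly consistent elections, the standard linear program (LP) has an integral optimum that can be found in polynomial time. We extend their theorem to the largest possible domain that is closed under deleting candidates.

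Call a set of candidates \emph{trade-free} if none of its subsets Pareto-dominates another subset of the same size. Call an election \emph{$k$-splittable} if every trade-free set of even size at most $2k$ can be cut into two equal halves between which every voter is indifferent up to one candidate. We show that on such elections, for committee size $k$ and all non-negative non-increasing weights, the LP has an integral optimum, and we find one in polynomial time. In particular, it suffices that every $2k$ candidates form a linearly consistent election. Conversely, if an election is not $k$-splittable, then after deleting candidates and cloning voters the LP of PAV has no integral optimum for some committee size at most $k$. Finally, deciding whether an election is $k$-splittable for all $k$ is coNP-complete. Our algorithm does not need to decide this: on every input, it returns a winning committee or correctly reports that the election is not $k$-splittable.
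\end{abstract}

\section{Introduction}

In an approval-based committee election, each voter names the candidates she finds acceptable, and $k$ candidates are to be chosen \cite{LS23}. A \emph{Thiele rule} \cite{Thiele} gives each voter a score that is a concave function of the number of committee members she approves, and it maximizes the total. The best known such rule is \emph{Proportional Approval Voting} (PAV), which has strong proportionality guarantees \cite{Aziz17} but is NP-hard to compute \cite{SFL16}.

On structured elections, the main way around this hardness has been one linear program. Peters \cite{Peters} showed that its constraint matrix is totally unimodular on \emph{candidate interval} (CI) elections, and Peters and Lackner \cite{PL20} extended the approach to candidates on a circle. On \emph{voter interval} (VI) elections the matrix need not be totally unimodular. Nevertheless, Avramidis, Lassota, Schmidt-Kraepelin and Vetta \cite{ALSV} proved that the LP has an integral optimum on VI elections, and also on the larger \emph{voter-candidate interval} (VCI) and \emph{linearly consistent} (LC) domains. Their proof applies whenever every set of candidates in which no member dominates another is CI. This condition is sufficient but not necessary, which leaves open on which domains the LP computes Thiele rules.

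\paragraph{Our Contribution.}
We answer this question for domains that are closed under deleting candidates, as all the domains above are. Throughout, weights are non-negative and non-increasing, and they may differ between voters.

In Section~\ref{sec:alg}, we prove that the LP for committee size $k$ has an integral optimum on every \emph{$k$-splittable} election, and we find such an optimum in polynomial time. This weakens the hypothesis of \cite{ALSV} in three ways. Domination between two candidates is replaced by domination between two sets of candidates. The CI property is replaced by the existence of a fair split into two halves. And only sets of at most $2k$ candidates matter. If the weights are positive, then every optimal extreme point is integral.

In Section~\ref{sec:converse}, we prove the converse. An election is $k$-splittable if and only if the LP has an integral optimum for every subset of the candidates, every committee size up to $k$, and all weights. If voters may be cloned, then PAV alone already forces splittability, and so does any other fixed rule with positive, strictly decreasing rational weights. We also show that the new domain strictly contains the union of those given by total unimodularity and by the criterion of \cite{ALSV}.

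In Section~\ref{sec:hard}, we show that recognizing the elections that are $k$-splittable for all $k$ is coNP-complete, even when no candidate dominates another. So, unless $\mathrm{P}=\mathrm{NP}$, no efficiently testable condition describes the same domain.

\paragraph{Further Related Work.}
Manurangsi and Sornat \cite{MS26} solved the VI case independently of \cite{ALSV}. They show that the optimal score is concave in $k$ by uncrossing the union of two committees and splitting it alternately; our fair splits abstract that splitting step. Domination between single candidates was used by Dong et al.\ \cite{Dong} and by Lassota and Sornat \cite{LaSo}. The latter also give a matching-based algorithm for elections in which each candidate has at most two supporters. The LP can have an integrality gap on those elections, so that result and ours are incomparable. Becker et al.\ \cite{Becker} study fractional Pareto optimality through positive voter weights, which also appear in Section~\ref{sec:converse}.

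We rely on several classical ideas. Fair splits are modelled on Ghouila-Houri's characterization of total unimodularity \cite{GH}. Lemma~\ref{lem:cell} uses the pairwise rebalancing argument known from equitable colourings \cite{deWerra}. The reduction in Section~\ref{sec:hard} adapts the hardness of finding paths that avoid forbidden pairs or transitions \cite{GMO,Szeider}.

\section{Preliminaries}

We follow the notation of \cite{ALSV}. The voters are $[n]$ and the candidates are $[m]$. Voter $i$ casts the ballot $C_i\subseteq[m]$, and the characteristic vectors $\one_{C_i}$ are the rows of the \emph{approval matrix} $A$. We write $A_j$ for column $j$ and $A_S$ for the submatrix with columns $S\subseteq[m]$. A \emph{committee} is a set of $k\le m$ candidates. To \emph{clone} voters is to replace each row by one or more copies of it. Candidate $j$ \emph{dominates} $j'$ if $A_j\ge A_{j'}$ and $A_j\ne A_{j'}$. A set containing no such pair is \emph{domination-free}.

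\paragraph{Restricted Domains.}
A matrix is CI if the candidates can be ordered so that every ballot is an interval, and VI if its transpose is CI. It is VCI if voters and candidates can be assigned real intervals so that approval means intersection. It is LC \cite{PS22} if its rows and columns can be ordered so that, for $i<i'$ and $j<j'$, $A[i][j']=A[i'][j]=1$ implies $A[i][j]=1$. The LC domain contains the other three \cite{ALSV}.

Our domain rests on two notions.
\begin{itemize}
\item A \emph{trade} is a pair $(X,Y)$ of disjoint sets of candidates with $|X|=|Y|$ such that $|C_i\cap X|\ge|C_i\cap Y|$ for all voters $i$, with strict inequality for at least one. A set $S$ is \emph{trade-free} if there is no trade with $X,Y\subseteq S$.
\item A \emph{fair split} of $S$ is a partition of $S$ into sets $X,Y$ with $|X|=|Y|$ such that $|C_i\cap X|$ and $|C_i\cap Y|$ differ by at most one for every voter $i$.
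\end{itemize}
We call $A$ \emph{$k$-splittable} if every trade-free set of even size at most $2k$ has a fair split, and \emph{splittable} if this holds for all $k$. Both properties survive the deletion of candidates. Note that subsets of trade-free sets are trade-free, and that trade-free sets are domination-free.

\paragraph{Thiele Rules.}
Each voter $i$ has rational weights $w^i_1\ge\dots\ge w^i_k\ge0$, encoded in binary. Let $f_i(r)=w^i_1+\dots+w^i_r$ for $r\in\{0,\dots,k\}$, and interpolate linearly between consecutive integers. Then $f_i$ is concave and non-decreasing on $[0,k]$. A committee $W$ is \emph{winning} if it maximizes $\sum_i f_i(|C_i\cap W|)$. PAV has $w^i_\ell=1/\ell$, and the Chamberlin--Courant rule has $w^i=(1,0,\dots,0)$.

\paragraph{Tools.}
We use polynomial-time linear programming \cite{Schrijver} and two classical theorems. By \emph{Ghouila-Houri's theorem} \cite{GH}, an integer matrix is totally unimodular if and only if every set of its columns can be signed so that all entries of the signed sum lie in $\{0,\pm1\}$. By \emph{Stiemke's theorem} \cite{Stiemke}, a subspace of $\mathbb R^n$ whose only non-negative vector is $0$ is orthogonal to some strictly positive vector. If the subspace is rational, this vector can be taken rational.

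\section{A Polynomial Time Algorithm for Generalized Thiele Rules on Splittable Elections}\label{sec:alg}

\paragraph{The Linear Program.}
Let $P_k=\{x\in[0,1]^m:\sum_jx_j=k\}$ be the set of \emph{fractional committees}, and let $r_i(x)=\sum_{j\in C_i}x_j$. The relaxation of Peters \cite{Peters}, denoted by $\LP{A,k,w}$, is
\[
\max\Big\{\sum_{i=1}^n\sum_{\ell=1}^k w^i_\ell\, y^i_\ell\ :\ x\in P_k,\quad y\in[0,1]^{n\times k},\quad \sum_{\ell=1}^k y^i_\ell=r_i(x)\ \text{ for all } i\in[n]\Big\}.
\]
For fixed $x$ it is optimal to fill $y^i_1,y^i_2,\dots$ in this order, which gives the value
\[
f(x)=\sum_{i=1}^n f_i(r_i(x)).
\]
Hence the LP has an integral optimum exactly when $f$ is maximized over $P_k$ by a committee. That committee is then winning. The result we extend is the following.

\begin{theorem}[{\cite[Theorems 2 and 4]{ALSV}}]\label{thm:old}
If $A$ is VCI or, more generally, LC, then $\LP{A,k,w}$ has an integral optimum, and one can be found in polynomial time.
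\end{theorem}

Every LC matrix is splittable, as we verify in Corollary~\ref{cor:local}. Our main result therefore contains Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:main}
If $A$ is $k$-splittable, then for all non-negative non-increasing weights $w$, $\LP{A,k,w}$ has an integral optimum, and Algorithm~\ref{alg:main} finds one in polynomial time. On an arbitrary matrix $A$, the algorithm either returns a winning committee or correctly reports that $A$ is not $k$-splittable.
\end{theorem}

The second sentence says that the algorithm is robust in the sense of \cite{RS03}. To state the algorithm, let $F(x)=\{j:0<x_j<1\}$ for $x\in P_k$, and define the \emph{cell} of $x$ as the polytope
\[
Q(x)=\big\{x'\in P_k:\ x'_j=x_j\text{ for } j\notin F(x),\quad \lfloor r_i(x)\rfloor\le r_i(x')\le\lceil r_i(x)\rceil\text{ for } i\in[n]\big\}.
\]
The cell contains $x$ and is described by integer data. The function $f$ is affine on it.

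The algorithm keeps the outline of \cite{ALSV}: solve the LP, remove domination among the fractional candidates, and solve a residual problem. Their pairwise shifting is replaced by a second LP, which removes all trades at once.

\begin{algorithm}[h]
\caption{Thiele Rules on Splittable Elections}\label{alg:main}
\begin{algorithmic}[1]
\Require Approval matrix $A$, committee size $k$, weights $w$
\State Solve $\LP{A,k,w}$ to obtain a maximizer $x^0$ of $f$ over $P_k$
\State Find $x\in P_k$ maximizing $\sum_i r_i(x)$ subject to $r_i(x)\ge r_i(x^0)$ for all $i$ \label{line:pareto}
\State Compute any vertex $v$ of $Q(x)$
\State \textbf{if} $v$ is integral \textbf{then return} $\{j:v_j=1\}$ \textbf{else report} ``not $k$-splittable''
\end{algorithmic}
\end{algorithm}

The next lemma takes the place of total unimodularity. The set $F(x)$ may be much larger than $2k$, but the proof only ever compares two committees at a time.

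\begin{lemma}\label{lem:cell}
Let $A$ be $k$-splittable and let $x\in P_k$. If $F(x)$ is trade-free, then every vertex of $Q(x)$ is integral.
\end{lemma}

\begin{proof}
Let $v$ be a vertex of $Q(x)$, and choose a positive integer $q$ such that $qv$ is integral. List $qv_j\le q$ consecutive copies of each candidate $j$, and deal this list cyclically into $q$ piles. This yields committees $W_1,\dots,W_q$ of size $k$ with $v=\frac1q\sum_a\one_{W_a}$. Among all lists of $q$ committees with this average, take one that minimizes
\[
\Phi=\sum_{a=1}^q\sum_{i=1}^n|C_i\cap W_a|^2 .
\]
Outside $F(x)$ the vector $v$ is integral and equals $x$, so every $\one_{W_a}$ agrees with $x$ there.

Suppose that $|C_i\cap W_a|\ge|C_i\cap W_b|+2$ for some $i,a,b$. The symmetric difference $W_a\triangle W_b$ lies in $F(x)$, so it is trade-free. Its size is even and at most $2k$, so it has a fair split $X,Y$. Replace $W_a$ and $W_b$ by $(W_a\cap W_b)\cup X$ and $(W_a\cap W_b)\cup Y$. Both sets have size $k$, and the average of the list is unchanged. For every voter, the two counts keep their sum and now differ by at most one. So no voter's contribution to $\Phi$ grows, and that of voter $i$ strictly drops. This contradicts minimality.

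Thus, for each voter $i$, the integers $|C_i\cap W_a|$ differ pairwise by at most one and have mean $r_i(v)$. They lie in $\{\lfloor r_i(v)\rfloor,\lceil r_i(v)\rceil\}$, and hence between $\lfloor r_i(x)\rfloor$ and $\lceil r_i(x)\rceil$. It follows that every $\one_{W_a}$ belongs to $Q(x)$. Since the vertex $v$ is their average, $v=\one_{W_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm solves three linear programs of polynomial size, so it runs in polynomial time. The following two claims hold for every matrix $A$.

\begin{claim}\label{cl:free}
For any $x^0\in P_k$, if $x$ is obtained as in Line~\ref{line:pareto}, then $F(x)$ is trade-free.
\end{claim}
\begin{proof}[Proof of Claim]
Suppose that $(X,Y)$ is a trade inside $F(x)$. For small $\varepsilon>0$, the vector $x+\varepsilon(\one_X-\one_Y)$ lies in $P_k$. Moving to it decreases no $r_i$ and increases at least one. This contradicts the choice of $x$.
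\end{proof}

\begin{claim}\label{cl:opt}
In Algorithm~\ref{alg:main}, every point of $Q(x)$ maximizes $f$ over $P_k$.
\end{claim}
\begin{proof}[Proof of Claim]
The $f_i$ are non-decreasing, so $f(x)\ge f(x^0)$ and $x$ is a maximizer. Let $x'\in Q(x)$. Every constraint of $Q(x)$ that is tight at $x$ is tight on all of $Q(x)$. Hence $x+\varepsilon(x-x')\in Q(x)$ for small $\varepsilon>0$. Since $f$ is affine on the cell, this point has value $f(x)+\varepsilon(f(x)-f(x'))$. That value is at most $f(x)$, so $f(x')\ge f(x)$.
\end{proof}

If $v$ is integral, then by Claim~\ref{cl:opt} it gives an integral optimum of the LP and a winning committee. If $A$ is $k$-splittable, then $v$ is integral by Claim~\ref{cl:free} and Lemma~\ref{lem:cell}. This proves both statements.
\end{proof}

For positive weights, the first LP already suffices. This was shown in \cite{ALSV} for LC matrices under the further assumption that the weights decrease strictly.

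\begin{theorem}\label{thm:extreme}
If $A$ is $k$-splittable and the weights are positive and non-increasing, then every optimal extreme point of $\LP{A,k,w}$ is integral.
\end{theorem}

\begin{proof}
Let $(x,y)$ be an optimal extreme point. Then $x$ maximizes $f$. As the $f_i$ are strictly increasing, the perturbation in Claim~\ref{cl:free} shows that $F(x)$ is trade-free.

Suppose that $x$ is not integral. By Lemma~\ref{lem:cell} it is not a vertex of $Q(x)$, so $x\pm z\in Q(x)$ for some $z\ne0$. If $r_i(x)$ is an integer, then $r_i(z)=0$. Every other voter $i$ has a fractional variable $y^i_\ell$; choose one. Changing $x$ by $\pm\varepsilon z$ and each chosen variable by $\pm\varepsilon r_i(z)$ gives two feasible points for small $\varepsilon>0$. This contradicts extremality, so $x$ is integral.

Now each sum $\sum_\ell y^i_\ell$ is an integer. A voter with one fractional variable would have a second one, and we could move mass between the two in either direction. Hence $y$ is integral too.
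\end{proof}

After its first line, the algorithm no longer looks at the weights. It can therefore round any fractional committee.

\begin{corollary}\label{cor:lottery}
Let $A$ be $k$-splittable and let $x^0\in P_k$ be rational. In polynomial time one can compute a lottery over committees in which each voter $i$ always approves at least $\lfloor r_i(x^0)\rfloor$ members, and approves more than that with probability at least $r_i(x^0)-\lfloor r_i(x^0)\rfloor$.
\end{corollary}

\begin{proof}
Compute $x$ as in Line~\ref{line:pareto}, and write it as a convex combination of vertices of $Q(x)$, which takes polynomial time \cite{Schrijver}. These vertices are committees by Claim~\ref{cl:free} and Lemma~\ref{lem:cell}. The count of voter $i$ lies in $\{\lfloor r_i(x)\rfloor,\lceil r_i(x)\rceil\}$ and has mean $r_i(x)\ge r_i(x^0)$. Both bounds follow.
\end{proof}

Two known structural results now extend to splittable elections. By Corollary~\ref{cor:lottery}, a committee that is Pareto-dominated by a fractional committee is also Pareto-dominated by an integral one; this was proved for LC in \cite{Becker}. Moreover, for fixed weight vectors of length $m$, the optimal score equals $\max_{P_k}f$ and is therefore concave in $k$; this was proved for VI in \cite{MS26}.

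\section{Splittability Is Necessary}\label{sec:converse}

We now show that the hypothesis of Theorem~\ref{thm:main} cannot be weakened if the conclusion is to survive deleting candidates and lowering the committee size.

\begin{theorem}\label{thm:char}
Fix rational numbers $u_1>u_2>\dots>0$, for instance the PAV weights. For every approval matrix $A$ and every $K\in\mathbb N$, the following are equivalent. In (ii)--(iv), $S$ ranges over all non-empty sets of candidates and $k$ over $1,\dots,\min\{K,|S|\}$.
\begin{enumerate}
\item[(i)] $A$ is $K$-splittable.
\item[(ii)] $\LP{A_S,k,w}$ has an integral optimum for all non-negative non-increasing $w$.
\item[(iii)] Every optimal extreme point of $\LP{A_S,k,w}$ is integral for all positive non-increasing $w$.
\item[(iv)] $\LP{B,k,u}$, in which all voters have weights $(u_1,\dots,u_k)$, has an integral optimum for every $B$ obtained from $A_S$ by cloning voters.
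\end{enumerate}
\end{theorem}

Call a set $S$ \emph{tied} if there are rational $\lambda_1,\dots,\lambda_n>0$ such that $\sum_i\lambda_iA[i][j]$ is the same for all $j\in S$. A tied set is trade-free, since a trade $(X,Y)$ would give $X$ a larger weighted support than $Y$. The key step is a converse that applies to minimal counterexamples.

\begin{lemma}\label{lem:tied}
If $S$ is trade-free and every proper subset of $S$ of even size has a fair split, then $S$ is tied.
\end{lemma}

\begin{proof}
Let $M$ be $A_S$ with an all-ones row added.

\begin{claim}\label{cl:det}
Every square submatrix of $M$ that uses the all-ones row and fewer than $|S|$ columns has determinant $0$ or $\pm1$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $T\subsetneq S$ be its set of columns. The case $|T|=1$ is trivial. Otherwise fix $j_0\in T$, and let $D$ have the columns $A_j-A_{j_0}$ for $j\in T\setminus\{j_0\}$. Subtracting column $j_0$ from the others and expanding along the all-ones row shows that the determinant is a minor of $D$, up to sign. So it suffices to show that $D$ is totally unimodular.

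Let $U\subseteq T\setminus\{j_0\}$, and let $U'$ be whichever of $U$ and $U\cup\{j_0\}$ has even size. Encode a fair split of $U'$ by signs $\sigma_j\in\{\pm1\}$. These signs sum to zero, so
\[
\sum_{j\in U}\sigma_j(A_j-A_{j_0})=\sum_{j\in U'}\sigma_jA_j\in\{0,\pm1\}^n .
\]
Ghouila-Houri's theorem now applies.
\end{proof}

Suppose that some $z\in\mathbb R^S$ satisfies $\sum_jz_j=0$, $A_Sz\ge0$ and $A_Sz\ne0$. Fix a closed orthant containing $z$. The vectors $z'$ in this orthant with $\sum_jz'_j=0$ and $A_Sz'\ge0$ form a pointed polyhedral cone. As $z$ is a sum of vectors on extreme rays, some $z'$ on an extreme ray has $A_Sz'\ne0$.

Let $T$ be the support of $z'$, so $|T|\ge2$. By extremality, the rows of $M$ orthogonal to $z'$ have rank $|T|-1$ on the columns $T$. Choose $|T|-1$ of them that are independent on $T$, including the all-ones row. The kernel of the resulting $(|T|-1)\times|T|$ matrix is spanned by the vector of its signed maximal minors. By Claim~\ref{cl:det}, these minors lie in $\{0,\pm1\}$. So $z'$ is a positive multiple of $\one_X-\one_Y$ for some disjoint $X,Y\subseteq S$. Then $(X,Y)$ is a trade, a contradiction.

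Thus $0$ is the only non-negative vector in the subspace $\{A_Sz:\sum_jz_j=0\}$. By Stiemke's theorem, some rational $\lambda>0$ is orthogonal to this subspace. In particular, $\lambda$ is orthogonal to $A_j-A_{j'}$ for all $j,j'\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
If $A$ is $K$-splittable, then $A_S$ is $k$-splittable for $k\le K$. So (i) implies (ii) and (iii) by Theorems~\ref{thm:main} and~\ref{thm:extreme}. Replacing voter $i$ by $n_i$ copies has the same effect on $f$ as multiplying her weights by $n_i$. So each of (ii) and (iii) implies (iv).

It remains to show that (iv) fails if (i) does. Let $S$ be a smallest trade-free set of even size without a fair split. Then $|S|=2k$ with $1\le k\le K$. By Lemma~\ref{lem:tied}, there are rational $\lambda_i>0$ and a number $\mu$ with $\sum_i\lambda_iA[i][j]=\mu$ for all $j\in S$. From now on we work in $A_S$ with committee size $k$.

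Let $h$ be the score function of the weights $u$, and let $d_i=|C_i\cap S|$. Choose a positive rational $s_i$ with
\[
s_i=u_{(d_i+1)/2}\ \text{ if $d_i$ is odd},\qquad u_{d_i/2}>s_i>u_{d_i/2+1}\ \text{ if $d_i$ is even},
\]
where $u_0=\infty$. Since $u$ decreases strictly, the maximizers of $h(r)-s_ir$ on $[0,k]$ form exactly the interval $[\lfloor d_i/2\rfloor,\lceil d_i/2\rceil]$. Take $n_i=N\lambda_i/s_i$ copies of voter $i$, where $N>0$ is chosen to make all $n_i$ integers. Every $x\in P_k$ satisfies $\sum_i\lambda_ir_i(x)=\mu k$, so the objective of the cloned election is
\[
\sum_in_i\,h(r_i(x))=N\mu k+\sum_in_i\big(h(r_i(x))-s_i\,r_i(x)\big).
\]
The point $(\frac12,\dots,\frac12)$ maximizes all terms of the last sum simultaneously. Hence $x$ is optimal if and only if $\lfloor d_i/2\rfloor\le r_i(x)\le\lceil d_i/2\rceil$ for all $i$. If a committee $W$ satisfied these bounds, then $W$ and $S\setminus W$ would be a fair split of $S$. So the LP has no integral optimum.
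\end{proof}

\begin{corollary}\label{cor:largest}
Let $\mathcal D$ be a domain closed under deleting candidates. The LP has an integral optimum for all $A\in\mathcal D$, all $k$ and all non-negative non-increasing $w$ if and only if every matrix in $\mathcal D$ is splittable. If $\mathcal D$ is also closed under cloning voters, the same equivalence holds with PAV in place of all $w$.
\end{corollary}

\begin{example}
Consider the ballots $\{1,2\},\{1,3\},\{1,4\},\{2\},\{3\},\{4\}$. The four candidates are tied by $\lambda=(1,1,1,2,2,2)$ and have no fair split. For PAV one may always take $s_i=2/(d_i+1)$. Here this gives three copies of each pair and four copies of each singleton. For $k=2$ the LP has value $15$, while the best committee scores $14.5$.
\end{example}

\paragraph{The Relationship to Earlier Domains.}
The earlier sufficient conditions imply splittability, and they only need to hold locally.

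\begin{corollary}\label{cor:local}
Suppose that every domination-free set $S$ of at most $2k$ candidates satisfies one of the following:
\begin{enumerate}
\item[(a)] $S$ can be ordered so that each $C_i\cap S$ is an interval or the complement of an interval;
\item[(b)] $A_S$ with an all-ones row added is totally unimodular.
\end{enumerate}
Then $A$ is $k$-splittable. In particular, Theorems~\ref{thm:main} and~\ref{thm:extreme} apply if $A_S$ is LC whenever $|S|\le2k$.
\end{corollary}

\begin{proof}
Let $S$ be trade-free, of even size at most $2k$. Then $S$ is domination-free. In case (a), assign its members to the two halves alternately. In case (b), use the signs from Ghouila-Houri's theorem. Their sum is even and lies in $\{0,\pm1\}$, so the halves have equal size. Finally, a domination-free LC matrix is CI by \cite[Lemma 2]{ALSV}, so it satisfies (a).
\end{proof}

The next example shows that the splittable domain goes beyond these conditions, and that trades of unbounded size are needed in its definition.

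\begin{example}
Let $t\ge3$ be odd, and take the candidates $0,1,\dots,t$. The ballots are the pairs $\{j,j+1\}$ for $1\le j<t$, the complements of these pairs, and the pair $\{t,1\}$.

For a trade $(X,Y)$, the vector $z=\one_X-\one_Y$ must satisfy $z_j+z_{j+1}=0$ for $1\le j<t$, and hence $z_t+z_1>0$. So the only trade has all odd candidates in $X$ and all even candidates in $Y$. The trade-free sets are therefore the proper subsets. A proper subset of even size misses some $j\ge1$. Cutting the cycle $1,\dots,t$ at $j$ and placing $0$ last gives an order as in (a), and thus a fair split. So the election is splittable.

The full candidate set is domination-free. It has no fair split, because any partition puts two neighbours on the odd cycle in the same half. So it satisfies neither (a) nor (b).

If we add the complement of $\{t,1\}$ as a ballot, the trade disappears. The resulting election is $k$-splittable exactly for $k\le(t-1)/2$, so the condition does depend on $k$.
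\end{example}

\section{Recognizing Splittable Elections Is Hard}\label{sec:hard}

The CI property and total unimodularity can be tested in polynomial time \cite{BL76,Schrijver}. Splittability behaves differently.

\begin{theorem}\label{thm:hard}
Deciding whether an approval matrix is splittable is coNP-complete, even if no candidate dominates another.
\end{theorem}

\begin{proof}
To certify that $A$ is not splittable, give a tied set $S$ of even size and a non-integral vertex of $Q(\frac12\one_S)$, for $k=|S|/2$. Both can be checked in polynomial time, the former by linear programming. Tied sets are trade-free, so by Lemma~\ref{lem:cell} a splittable matrix has no such certificate. If $A$ is not splittable, take a smallest trade-free set $S$ of even size without a fair split. It is tied by Lemma~\ref{lem:tied}, and the non-empty polytope $Q(\frac12\one_S)$ has no integral point. Thus the problem is in coNP.

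For hardness, let $\varphi$ be a 3-CNF formula with $p$ variables and $q$ clauses. We construct an election that is splittable if and only if $\varphi$ is unsatisfiable.

\smallskip\noindent\textbf{The graph.}
For each occurrence $o$ of a literal, create a \emph{crossing}. It consists of a \emph{centre} vertex with four paths attached: two \emph{short arms} of length one and two \emph{long arms} of length two. The four outer endpoints are its \emph{ports}. Add vertices $v_0,\dots,v_{p+q}$ and join them by \emph{routes} as follows.
\begin{itemize}
\item For the $t$-th variable there are two routes from $v_{t-1}$ to $v_t$, one for each truth value. The route of a value passes, along the short arms, through the crossing of every occurrence that this value makes false.
\item For the $t$-th clause there is one route from $v_{p+t-1}$ to $v_{p+t}$ for each occurrence in the clause. It passes through the crossing of that occurrence along the long arms.
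\end{itemize}
Thus every crossing lies on exactly one variable route and one clause route. Colour all $v_t$ and all centres black, and colour the arms properly in black and white. Consecutive pieces of a route are joined by paths with new inner vertices. Such a path has length two if its endpoints have the same colour, and length three otherwise. The graph built so far is bipartite.

Finally, add the edge $e^*=v_0v_{p+q}$ and an isolated edge $e_0$. Call the result $H=(V,E)$. Since $e^*$ joins two black vertices, the odd cycles of $H$ are exactly the cycles through $e^*$. We say that a cycle \emph{turns} if it uses a short arm and a long arm of the same crossing.

Suppose that a cycle through $e^*$ does not turn. Then it follows whole routes, so it visits $v_0,v_1,\dots,v_{p+q}$ in this order. It thereby selects a value for each variable and an occurrence in each clause. Since it visits no centre twice, none of the selected occurrences is false. Conversely, a satisfying assignment and a true occurrence in each clause give such a cycle. Therefore $\varphi$ is satisfiable if and only if $H$ has an odd cycle that does not turn.

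\smallskip\noindent\textbf{The election.}
The candidates are the edges of $H$. Call an edge \emph{rigid} if it is neither $e^*$ nor part of an arm, and let $\delta(v)$ be the set of edges at $v$. The ballots are
\begin{itemize}
\item $\delta(v)$ for every vertex $v\notin\{v_0,v_{p+q}\}$;
\item $E\setminus\delta(v)$ for every vertex $v$ that is not a port;
\item $\{e\}$ and $E\setminus\{e\}$ for every rigid edge $e$.
\end{itemize}

\begin{claim}\label{cl:trades}
The trades are exactly the pairs $(\{a,b'\},\{b,e^*\})$, where $a$ is a short arm, and $b$ and $b'$ are the inner and outer edge of a long arm of the same crossing.
\end{claim}
\begin{proof}[Proof of Claim]
Let $(X,Y)$ be a trade, let $z=\one_X-\one_Y$, and write $z(B)=\sum_{e\in B}z_e$. Since $z(E)=0$, a ballot $B$ forces $z(B)\ge0$, and a ballot $E\setminus B$ forces $z(B)\le0$. So $z$ vanishes on rigid edges. The ports then force $z\ge0$ on short arms and on outer edges of long arms. The middle vertex of a long arm forces opposite values on its two edges.

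The centre of crossing $o$ now forces the sum of $z$ over the two short arms to equal its sum over the two outer edges of the long arms. Call this integer $t_o\ge0$. The six edges of the crossing sum to $t_o$, so $z_{e^*}=-\sum_ot_o$. If $t_o=0$, then $z$ vanishes on the crossing. As $z\ne0$ and $z_{e^*}\ge-1$, exactly one $t_o$ equals $1$ and all others are $0$. This gives the stated form.

Conversely, for a pair of that form, $z$ vanishes on rigid edges, and $z(\delta(v))$ equals $1$ at two ports, $-1$ at $v_0$ and $v_{p+q}$, and $0$ elsewhere. So the pair is a trade.
\end{proof}

In particular, no candidate dominates another.

\begin{claim}\label{cl:bip}
Every set $S\subseteq E$ of even size that contains no odd cycle has a fair split.
\end{claim}
\begin{proof}[Proof of Claim]
Fix a bipartition of $(V,S)$. At each vertex of the first side, pair up its edges in $S$, leaving at most one over. The number of leftover edges is even; pair them arbitrarily. Do the same for the second side. We obtain two perfect matchings on the ground set $S$. Their union is bipartite, so $S$ has a partition into two parts that separates every pair. The parts have equal size and divide each $\delta(v)\cap S$ evenly up to one edge. The same holds trivially for singletons, and hence for all the complementary ballots.
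\end{proof}

Suppose that the election is not splittable. By Claim~\ref{cl:bip}, some trade-free set contains an odd cycle. This cycle contains $e^*$, so by Claim~\ref{cl:trades} it does not turn. Hence $\varphi$ is satisfiable.

Conversely, let $Z$ be the edge set of an odd cycle that does not turn. Then $Z\cup\{e_0\}$ has even size, and it is trade-free by Claim~\ref{cl:trades}. Any partition into two equal halves puts two consecutive edges of $Z$ in the same half. If $v$ is their common vertex, then $\delta(v)$ and $E\setminus\delta(v)$ both have imbalance two, and at least one of these sets is a ballot. So $Z\cup\{e_0\}$ has no fair split, and the election is not splittable.
\end{proof}

\section{Discussion}

Among domains closed under deleting candidates, the splittable elections form the largest one on which the standard LP has an integral optimum for all committee sizes and all non-negative non-increasing weights. A winning committee can be computed in polynomial time on this whole domain, although membership in it is coNP-complete.

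Our characterization concerns this particular LP. It does not describe all domains on which Thiele rules are tractable, as the algorithm of \cite{LaSo} shows, and that question from \cite{ALSV} is not settled here. Two further directions seem natural. First, Theorem~\ref{thm:char} treats a single fixed rule only when its weights are positive and strictly decreasing, so it leaves open the corresponding domain for Chamberlin--Courant. Second, one could relax fair splits to allow an imbalance of two, and ask whether winner determination remains polynomial.

\end{document}
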